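\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hA}{\hat{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence of $\ell_2$-Sphere MAP Inference\\
via a Face-by-Face Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) inference in a graphical model can be written
exactly as a linear program with one additional sphere constraint, known as
LS-LP. Wu, Shen, Zhang and Ghanem introduced this formulation. Their main
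theorem says that a perturbed ADMM converges to an $\epsilon$-KKT point of it,
at a rate governed by a Kurdyka--{\L}ojasiewicz (KL) exponent. Their convergence
proof, like the standard ones for nonconvex ADMM, rests on the KL inequality
for semi-algebraic functions. We give a short proof from linear algebra and
compactness. On each face of the factor polytope, either the iterates converge
or their step lengths are summable, and this forces the whole sequence to
converge. The rates follow from one scalar recursion. A two-variable example
shows that the conventions under which we read the theorem are needed.
\end{abstract}

\section{Introduction}

MAP inference asks for a most likely labeling of a graphical model. Its linear
programming (LP) relaxation is tractable, but the optimum may be fractional.
Wu et al.~\cite{WSZG} exclude the fractional points by intersecting the relaxed
feasible set with a sphere, and they apply a perturbed alternating direction
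method of multipliers (ADMM) to the resulting nonconvex problem. Their main
result \cite[Theorem~2]{WSZG} is the convergence of this method, with rates.

The hard part of such a result is to show that there is only one cluster point.
The usual argument has three stages. Real algebraic geometry supplies a KL
inequality for the augmented Lagrangian. A trapping induction or a
uniformization lemma makes this local inequality available along the sequence.
Finally, a concavity estimate shows that the trajectory has finite length.

We replace all three stages with an observation about quadratics. Suppose that
the iterates lying in one face have two different cluster points. The line
through these points is then a null direction of a Hessian. Testing the
optimality condition against this direction controls the multiplier of the
sphere, and the steps that end in this face become summable. Faces with a
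single cluster point need no estimate at all.

This paper makes three contributions.
\textbf{1)} We prove global convergence for every $\rho>1/\epsilon$ and every
starting point, without appealing to a KL theorem, an error bound or an
abstract convergence theorem.
\textbf{2)} Under the KL hypothesis of \cite{WSZG}, we derive all three of its
rates in a few lines.
\textbf{3)} We settle three points left implicit in the original statement,
including the convergence of the factor variables.

\section{Related Work}

The analysis in \cite{WSZG} follows Li and Pong \cite{LP} and Wang, Yin and Zeng
\cite{WYZ}. Other treatments of nonconvex ADMM streamline the descent estimates
or weaken the assumptions \cite{TP,BN,LYCM}. For convergence of the whole
sequence they all use the KL method \cite{AB,ABS,BST}, whose hypothesis is
checked through the nonsmooth {\L}ojasiewicz inequality \cite{BDL}. This is the
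simplest earlier route that we know. Our Lemma~\ref{lem:descent} is the usual
descent estimate of \cite{LP}, which credits Ames and Hong \cite{AH} with
bounding dual steps by primal steps. Telescoping square roots of the objective
gap and the scalar rate recursion are also standard devices of the KL method.
The exponent $1/(4p-2)$ obtained below appears, for other splittings, in
\cite[Theorem~3.4]{LYCM}.

A second line of work exploits quadratic structure. Luo and Tseng \cite{LT} use
polyhedral error bounds. Convergence of a difference-of-convex algorithm on a
ball is studied through the structure of the KKT set in \cite{LPY,TY}.
Comparing stationary points on a sphere through their multipliers goes back to
Forsythe and Golub \cite{FG}. On a sphere, the KL exponent $3/4$ is valid and
sharp for quadratics \cite{GLCY}, and it extends to piecewise linear-quadratic
functions \cite{CPQ}.

The closest precedent for our Lemma~\ref{lem:face} is due to Jiang and Li
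\cite{JL}. At global minimizers of a quadratic on a ball they obtain the
exponent $1/2$, except in a degenerate case in which the minimizer is unique.
Our argument differs in two ways. \textbf{1)} It treats arbitrary stationary
cluster points, in the presence of polyhedral constraints and free variables.
\textbf{2)} Unlike \cite{GLCY,CPQ,JL}, it never analyzes the degenerate case.
None of the results in this section is used in our proofs.

\section{Background}

\subsection{Factor Graphs and the LP Relaxation}

Consider a factor graph with variables $i\in V$, factors $\alpha\in F$ and edge
set $E$, in which each variable belongs to some factor. The local polytope
$\mathcal{L}_G$ consists of the vectors $\mu=(\mu_V,\mu_F)$ such that each
$\mu_\alpha$ is a probability vector on the joint states of $\alpha$, and
$\mu_i=M_{i\alpha}\mu_\alpha$ for $(i,\alpha)\in E$. Here $M_{i\alpha}$ takes the
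marginal of variable $i$. Labelings correspond to the binary points of
$\mathcal{L}_G$. For log potentials $\theta$, the maximum of $\theta^\top\mu$
over these points is $\mathrm{MAP}(\theta)$, and its maximum over
$\mathcal{L}_G$ is $\mathrm{LP}(\theta)$.

\subsection{Kurdyka--{\L}ojasiewicz Exponent}

We write $\partial$ for the limiting subdifferential, and $\|\cdot\|$ for the
Euclidean norm and its operator norm. The next notion enters only as the
hypothesis of the rate statement.

\begin{definition}
A function $\Phi$ has \emph{KL exponent} $p\in[0,1)$ at $u^*$ if there are
$C,\eta>0$ such that
\[
(\Phi(u)-\Phi(u^*))^p\le C\dist(0,\partial\Phi(u))
\]
whenever $\|u-u^*\|<\eta$ and $0<\Phi(u)-\Phi(u^*)<\eta$. This is the KL
property with $\varphi(s)=cs^{1-p}$.
\end{definition}

\section{The $\ell_2$-Sphere Linear Program}

\subsection{Equivalence with MAP Inference}

Let $n$ be the dimension of $\mu_V$, and let
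$\cS=\{x\in\R^n:\|x-\frac12\one\|^2=\frac n4\}$. The LS-LP problem maximizes
$\theta^\top\mu$ subject to $\mu\in\mathcal{L}_G$ and $\mu_V\in\cS$. For
completeness we recall why it is exact. The argument is that of \cite{WG,WSZG}.

\begin{theorem}
$\text{\rm LS-LP}(\theta)=\mathrm{MAP}(\theta)\le\mathrm{LP}(\theta)$.
\end{theorem}

\begin{proof}
On $\mathcal{L}_G$ the vector $x=\mu_V$ lies in $[0,1]^n$, and
$\frac n4-\|x-\frac12\one\|^2=\sum_jx_j(1-x_j)$. So $x\in\cS$ exactly when $x$ is
binary. In that case each $\mu_\alpha$ is a point mass, because its marginals are.
\end{proof}

\subsection{Two-Block Form and KKT Conditions}

Put $x=\mu_V$, $z=\mu_F$ and $y=(v,z)$, where $v$ is a copy of $x$. Let $\cP$ be
the product of the factor simplices. Up to sign, LS-LP is
\begin{equation}\label{eq:problem}
\min_{x,y}\ f(x)+h(y)\quad\text{s.t.}\quad Ax=By,
\qquad f(x)=w_x^\top x,\quad h(y)=w_y^\top y+\mathbb{I}_{\cS\times\cP}(y).
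\end{equation}
Here $w_x=-\theta_V$, $w_y=(0,-\theta_F)$, and the indicator $\mathbb{I}$ is $0$
on its set and $+\infty$ elsewhere. The constraint collects the equations $x=v$
and $\mu_i=M_{i\alpha}\mu_\alpha$.

We use only two features of these data. First, $By=(v,B'z)$ for some matrix
$B'$. Second, $\cP=\{z\in\cZ:z\ge0\}$ is nonempty and bounded, with $\cZ$ an
affine space. The layout of \cite{WSZG}, which lists $\mu_\alpha$ once for each
adjacent variable, is therefore covered too. With $N_\cP$ the normal cone of
the convex set $\cP$, elementary subdifferential calculus \cite[Chs.~6, 8]{RW}
gives
\begin{equation}\label{eq:subdiff}
\partial h(y)=w_y+\big\{\big(t(v-\tfrac12\one),\zeta\big):
t\in\R,\ \zeta\in N_\cP(z)\big\},\qquad y\in\cS\times\cP .
\end{equation}
In particular, $\partial h$ has a closed graph.

\begin{definition}
The KKT residual of \eqref{eq:problem} is
\[
R(y,x,\lambda)=\max\big\{\dist(B^\top\lambda,\partial h(y)),\
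\|\nabla f(x)+A^\top\lambda\|,\ \|Ax-By\|\big\}.
\]
We call $(y,x)$ an \emph{$\epsilon$-KKT point with constant $C$} if
$R(y,x,\lambda)\le C\epsilon$ for some $\lambda$.
\end{definition}

\section{The Perturbed ADMM Algorithm}

Fix $\epsilon>0$ and $\rho>0$. Following \cite{WSZG}, set $\hx=(x,\bar x)$,
$\hA=[A,\ \epsilon I]$ and $\hat f(\hx)=f(x)+\frac\epsilon2\|\hx\|^2$. For
$u=(y,\hx,\lambda)$, the augmented Lagrangian is
\[
L(u)=\hat f(\hx)+h(y)+\lambda^\top(\hA\hx-By)+\tfrac\rho2\|\hA\hx-By\|^2 .
\]
Thus $L(u)=q(u)+\mathbb{I}_{\cS\times\cP}(y)$ for a quadratic polynomial $q$.
From any $(\hx^0,\lambda^0)$, the algorithm computes, for $k\ge1$,
\begin{equation}\label{eq:admm}
\begin{aligned}
y^k&\in\argmin_y L(y,\hx^{k-1},\lambda^{k-1}),\\
\hx^k&=\argmin_{\hx}L(y^k,\hx,\lambda^{k-1}),\\
\lambda^k&=\lambda^{k-1}+\rho(\hA\hx^k-By^k).
\end{aligned}
\end{equation}

\noindent\textbf{The $y$-step.}
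This splits into a projection onto $\cS$ and a convex quadratic program over
$\cP$. Wu et al.\ write the step as if its minimizer were unique. We allow any
minimizer. A run follows the \emph{least-norm rule} if $z^k$ is always the
solution of least norm of its quadratic program. The rule holds automatically
when these solutions are unique.

\medskip
\noindent\textbf{The $\hx$-step.}
The minimization is over all $\hx$, as in Algorithm~1 of \cite{WSZG} and in the
optimality conditions on which its proof is based.

\section{Convergence Analysis}

Write $u^k=(y^k,\hx^k,\lambda^k)$, $d_k=\|\hx^k-\hx^{k-1}\|$ and
$\beta=\max\{\rho\|B^\top\hA\|,1/\rho\}$.

\begin{theorem}\label{thm:main}
Let $\rho>1/\epsilon$, and consider any run of \eqref{eq:admm}.
\begin{enumerate}
\item[(a)] The sequence $u^k$ is bounded, and $\hx^k$, $\lambda^k$ and $By^k$
converge. Under the least-norm rule, $u^k$ converges.
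\item[(b)] Each cluster point $(y^*,\hx^*,\lambda^*)$ gives an $\epsilon$-KKT
point $(y^*,x^*)$ of \eqref{eq:problem} with constant $\|\hx^*\|$. With
$C_0=\sup_k\|\hx^k\|$, we have $R(y^k,x^k,\lambda^k)\le C_0\epsilon+\beta d_k$
for $k\ge2$.
\item[(c)] Suppose that $L$ has KL exponent $p$ at the limit of $u^k$ (at each
cluster point, if there are several). Then, for some $c_1>0$:
\begin{enumerate}
\item[(i)] if $p=0$, the convergent sequences in (a) are eventually constant;
\item[(ii)] if $0<p\le\frac12$, then $d_k\le c_1\tau^k$ for some $\tau\in(0,1)$;
\item[(iii)] if $\frac12<p<1$, then $d_k\le c_1k^{-1/(4p-2)}$.
\end{enumerate}
Hence, for $k\ge2$, the iterate $(y^k,x^k)$ is an $\epsilon$-KKT point with
constant $C_0+1$ once $k\ge\log_{1/\tau}(c_1\beta/\epsilon)$ in case (ii), and
once $k\ge(c_1\beta/\epsilon)^{4p-2}$ in case (iii).
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app} carries out the following steps in full.
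\begin{enumerate}
\item $L(u^k)$ decreases and $u^k$ is bounded (\ref{app:prop}, \ref{app:descent}).
\item On each face of $\cP$, either $\hx^k$ converges or $d_k$ is summable
(\ref{app:face}).
\item There are finitely many faces, which gives (a) (\ref{app:global}).
\item The optimality conditions give (b) (\ref{app:kkt}).
\item A recursion for $L(u^k)$ gives (c) (\ref{app:rate}).\qedhere
\end{enumerate}
\end{proof}

\noindent\textbf{Remark.}
To count steps, \cite{WSZG} takes $\epsilon$ small and $\rho=O(1/\epsilon)$, so
that $\beta/\epsilon=O(\epsilon^{-2})$. Our counts then read
$O(\log_{1/\tau}\epsilon^{-2})$ and $O(\epsilon^{-2(4p-2)})$. The first is the
bound of \cite{WSZG}. The second implies its bound
$O(\epsilon^{-(4p-2)/(1-p)})$, since $2<1/(1-p)$. Here, exactly as in the proof
in \cite{WSZG}, the constants $\|\hx^*\|$, $C_0$, $c_1$ and $\tau$ belong to the
run and may depend on $\epsilon$.

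\section{An Example}\label{sec:example}

\subsection{Setting}

Take two binary variables joined by one factor, with $\theta=0$. Then $n=4$ and
$Ax=(x,x)$. Start from $\hx^0=0$ and $\lambda^0=0$.

Suppose that $x^{k-1}$ and both halves of $\bar x^{k-1}$ and $\lambda^{k-1}$ are
multiples of $\one$. The $y$-step projects a multiple of $\one$ onto $\cS$, so
$v^k\in\{0,\one\}$; we choose $0$ if the projected point is the center. The
optimal $z^k$ are the distributions with uniform marginals, namely
\[
(\sigma,\ \tfrac12-\sigma,\ \tfrac12-\sigma,\ \sigma),\qquad 0\le\sigma\le\tfrac12 .
\]
The other two steps treat the four coordinates alike, so the supposition holds
for all $k$ by induction. For every $x\in\R^4$ and $k\ge1$ we therefore have
\begin{equation}\label{eq:gap}
\|Ax-By^k\|^2=\|x-v^k\|^2+\|x-\tfrac12\one\|^2
\ge\tfrac12\|v^k-\tfrac12\one\|^2=\tfrac12 .
\end{equation}

\subsection{Discussion}

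The example rules out three other readings of \cite[Theorem~2]{WSZG}.

\textbf{1)} Convergence of $z^k$ needs some rule for ties, since $\sigma$ may
alternate between $0$ and $\frac12$. In \cite{WSZG} this convergence is deduced
from the full row rank of $B$, which does not make $B$ injective.

\textbf{2)} The $\epsilon$-KKT constant cannot in general be independent of
$\epsilon$. By \eqref{eq:gap}, the residual of this run is at least $1/\sqrt2$
for every $\epsilon$.

\textbf{3)} The block $\bar x$ must be free. The componentwise updates in
\cite[Section~5]{WSZG} impose $\bar x=Ax$. The induction above applies to that
variant too, and \eqref{eq:gap} at the point $(1+\epsilon)x^k$ gives
$\|\lambda^k-\lambda^{k-1}\|\ge\rho/\sqrt2$. That variant can thus diverge for
every $\rho$.

\section{Conclusions}

The perturbed ADMM for LS-LP converges for an elementary reason. Two cluster
points on one face make the steps on that face summable, and there are only
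finitely many faces. Semi-algebraic geometry plays no part in this argument,
and the KL exponent is needed only to express the rates.

\appendix
\section{Convergence Analysis in Detail}\label{app}

Fix $\epsilon$, $\rho>1/\epsilon$ and a run of \eqref{eq:admm}. In this appendix
$O(\cdot)$ refers to $k\to\infty$. We write $\Delta\hx^k=\hx^k-\hx^{k-1}$ and
$\Delta\lambda^k=\lambda^k-\lambda^{k-1}$.

\subsection{Properties}\label{app:prop}

For $k\ge1$, the multiplier update and the two first-order conditions give
\begin{align}
&r^k:=\hA\hx^k-By^k=\Delta\lambda^k/\rho,\label{eq:r}\\
&B^\top\lambda^k-\rho B^\top\hA\Delta\hx^k\in\partial h(y^k),\label{eq:y}\\
&\nabla\hat f(\hx^k)+\hA^\top\lambda^k=0.\label{eq:x}
\end{align}
The $\bar x$-block of \eqref{eq:x} says that $\lambda^k=-\bar x^k$. Hence
$\|\lambda^k\|\le\|\hx^k\|$, and $\rho\|r^k\|=\|\Delta\lambda^k\|\le d_k$ for
$k\ge2$. By \eqref{eq:y} and \eqref{eq:x}, the vector
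$\big({-\rho}B^\top(\hA\Delta\hx^k+r^k),\ \rho\hA^\top r^k,\ r^k\big)$ lies in
$\partial L(u^k)$. Therefore
\begin{equation}\label{eq:slope}
\dist(0,\partial L(u^k))=O(d_k).
\end{equation}

\subsection{Decrease and Boundedness}\label{app:descent}

\begin{lemma}\label{lem:descent}
Let $D=\frac12(\epsilon-1/\rho)>0$. Then $L(u^{k-1})-L(u^k)\ge Dd_k^2$ for
$k\ge2$, and $u^k$ is bounded.
\end{lemma}

\begin{proof}
The $y$-step does not raise $L$. The $\hx$-step lowers it by
$\frac\epsilon2d_k^2+\frac\rho2\|\hA\Delta\hx^k\|^2$, and the $\lambda$-step
raises it by $\frac1\rho\|\Delta\lambda^k\|^2$. By \eqref{eq:x} we have
$\epsilon\hA\Delta\hx^k=-(AA^\top+\epsilon^2I)\Delta\lambda^k$, so
$\|\hA\Delta\hx^k\|\ge\epsilon\|\Delta\lambda^k\|\ge\|\Delta\lambda^k\|/\rho$.
The net decrease is thus at least
$\frac\epsilon2d_k^2-\frac1{2\rho}\|\Delta\lambda^k\|^2\ge Dd_k^2$.

Since $\lambda^\top r+\frac\rho2\|r\|^2\ge-\frac1{2\rho}\|\lambda\|^2$ and
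$\|\lambda^k\|\le\|\hx^k\|$,
\[
L(u^1)\ge L(u^k)\ge D\|\hx^k\|^2+w_x^\top x^k+\min h .
\]
So $\hx^k$ and $\lambda^k$ are bounded, while $y^k$ lies in the compact set
$\cS\times\cP$.
\end{proof}

It follows that $L(u^k)=q(u^k)$ decreases to a finite limit $\ell$. With
$e_k=q(u^k)-\ell\ge0$,
\begin{equation}\label{eq:descent}
e_{k-1}\ge e_k+Dd_k^2\qquad(k\ge2).
\end{equation}
In particular $d_k\to0$ and $r^k\to0$. Every cluster point of $u^k$ therefore
satisfies
\begin{equation}\label{eq:cluster}
y\in\cS\times\cP,\qquad q(u)=\ell,\qquad \hA\hx=By .
\end{equation}

\subsection{An Alternative on Each Face}\label{app:face}

Sort the indices $k\ge2$ into finitely many \emph{classes} by the support of
$z^k$, that is, by the smallest face of $\cP$ containing $z^k$.

\begin{lemma}\label{lem:face}
For each class $K$, either $\sum_{k\in K}d_k<\infty$, or $K$ is infinite and
$(\hx^k)_{k\in K}$ converges.
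\end{lemma}

\begin{proof}
Assume that $K$ is infinite and that $(\hx^k)_{k\in K}$ does not converge. It
suffices to find $C$ such that
\begin{equation}\label{eq:goal}
e_k\le Cd_k^2\qquad\text{for all large }k\in K .
\end{equation}
Indeed, $e\mapsto\sqrt{e+Dd_k^2}-\sqrt e$ is nonincreasing, so
\eqref{eq:descent} and \eqref{eq:goal} give
$\sqrt{e_{k-1}}-\sqrt{e_k}\ge(\sqrt{C+D}-\sqrt C)\,d_k$ for these $k$. The left
side is nonnegative for every $k\ge2$, and its sum telescopes.

\emph{Restriction to the face.}
Let $\cE$ be the affine space of all $u$ whose block $z$ lies in $\cZ$ and
vanishes outside the support that defines $K$. For the rest of the proof,
gradients and Hessians are those of functions restricted to $\cE$. Put
$s(u)=\frac12(\|v-\frac12\one\|^2-\frac n4)$. For $k\in K$, a small move from
$u^k$ in any direction of $\cE$ keeps $z$ in $\cP$, so $N_\cP(z^k)$ is orthogonal
to these directions. Projecting onto them, \eqref{eq:subdiff} and
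\eqref{eq:slope} give scalars $t_k$ with
\begin{equation}\label{eq:lagrange}
\nabla q(u^k)=t_k\nabla s(u^k)+O(d_k)\qquad(k\in K).
\end{equation}
The $t_k$ are bounded, because $\|\nabla s(u^k)\|=\sqrt n/2$.

\emph{Two cluster points share a multiplier.}
If \eqref{eq:goal} fails for every $C$, there are $k_1<k_2<\cdots$ in $K$ such
that $e_{k_j}>jd_{k_j}^2$ and $u^{k_j}$ tends to a point $a\in\cE$. By
assumption, $(u^k)_{k\in K}$ has a cluster point $b\in\cE$ whose $\hx$-block
differs from that of $a$. By \eqref{eq:lagrange}, $\nabla q(a)=t_a\nabla s(a)$
and $\nabla q(b)=t_b\nabla s(b)$ for some $t_a,t_b$.

Consider the line through $a$ and $b$. A quadratic with equal values at $a$ and
$b$ has opposite slopes there. Since $s(a)=s(b)=0$,
\[
\gamma:=\nabla s(b)^\top(b-a)=-\nabla s(a)^\top(b-a).
\]
By \eqref{eq:cluster}, $\hA\hx=By$ on the whole line. There
$q=\hat f(\hx)+w_y^\top y$, which is strictly convex along the line, and
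$q(a)=q(b)=\ell$. So the slopes $-t_a\gamma$ and $t_b\gamma$ of $q$ are opposite
and nonzero. Hence $\gamma\ne0$ and $t_a=t_b=:t$.

\emph{The line controls $t_k$.}
The quadratic $g=q-\ell-ts$ satisfies $g(a)=0$ and $\nabla g(a)=\nabla g(b)=0$.
Let $H$ be its Hessian and $H^\dagger$ the pseudoinverse. Then
$\nabla g(u)=H(u-a)$ and $H(b-a)=0$, so for all $u\in\cE$,
\begin{equation}\label{eq:quadratic}
\nabla g(u)^\top(b-a)=0,\qquad
g(u)=\tfrac12\nabla g(u)^\top H^\dagger\nabla g(u).
\end{equation}
By \eqref{eq:lagrange}, $\nabla g(u^k)=(t_k-t)\nabla s(u^k)+O(d_k)$. Take the
inner product with $b-a$ along $k=k_j$ to get
\[
0=(t_k-t)(-\gamma+o(1))+O(d_k).
\]
Thus $t_k-t=O(d_k)$, and so $\nabla g(u^k)=O(d_k)$, along this subsequence. As
$s(u^k)=0$, \eqref{eq:quadratic} yields $e_{k_j}=g(u^{k_j})=O(d_{k_j}^2)$. This
contradicts $e_{k_j}>jd_{k_j}^2$.
\end{proof}

\subsection{Global Convergence}\label{app:global}

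\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Gamma$ be the union of the classes on which $d_k$ is summable, and let
$\xi_k$ be one coordinate of $\hx^k$. By Lemma~\ref{lem:face}, $\xi_k$ has a
limit along each remaining class. Suppose that $\liminf\xi_k<\limsup\xi_k$.
Strictly between these two numbers, choose an interval $[\sigma,\sigma']$ of
positive length that contains none of the finitely many class limits. For large
$k$, the condition $\xi_k\in[\sigma,\sigma']$ then forces $k\in\Gamma$. There
are arbitrarily large $i<j$ with $\xi_i<\sigma$, $\xi_j>\sigma'$ and
$\xi_k\in[\sigma,\sigma']$ for $i<k<j$. For these,
\[
\sigma'-\sigma\le d_j+\sum_{k\in\Gamma,\ k>i}d_k .
\]
The right side tends to $0$, a contradiction. So $\hx^k$ converges. Hence so do
$\lambda^k=-\bar x^k$, $By^k=\hA\hx^k-r^k$, and the block $v^k$ of $By^k$.

Now assume the least-norm rule, and let $y'=(v^*,z')$ and $y''=(v^*,z'')$ be
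cluster points of $y^k$. Then $By'=By''$, and so $w_y^\top y'=w_y^\top y''$ by
\eqref{eq:cluster}. Along a subsequence with $z^k\to z'$, we eventually have
$z^k\ge\frac12z'$. Then $z^k+\frac12(z''-z')$ lies in $\cP$ and has the same
value as $z^k$ in the $y$-step, so its norm is at least $\|z^k\|$. In the limit,
$\|z'\|\le\|\frac12(z'+z'')\|$. By symmetry the same bound holds for $\|z''\|$,
and the parallelogram law gives $z'=z''$.
\end{proof}

\subsection{$\epsilon$-KKT Points of LS-LP}\label{app:kkt}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $k\ge2$, relations \eqref{eq:r}--\eqref{eq:x} give
\begin{align*}
\dist(B^\top\lambda^k,\partial h(y^k))&\le\rho\|B^\top\hA\|\,d_k,\\
\|\nabla f(x^k)+A^\top\lambda^k\|&=\epsilon\|x^k\|,\\
\|Ax^k-By^k\|&\le\epsilon\|\bar x^k\|+d_k/\rho .
\end{align*}
So $R(y^k,x^k,\lambda^k)\le\epsilon\|\hx^k\|+\beta d_k$. At a cluster point,
\eqref{eq:y} and the closed graph of $\partial h$ give
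$B^\top\lambda^*\in\partial h(y^*)$. The other two bounds pass to the limit, so
$R(y^*,x^*,\lambda^*)\le\epsilon\|\hx^*\|$.
\end{proof}

\subsection{Convergence Rate}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If some $e_k$ is zero, then \eqref{eq:descent} makes $\hx^k$ eventually constant.
The same follows for $\lambda^k$, $By^k$ and $v^k$, and for $z^k$ under the
least-norm rule. Then (i)--(iii) all hold. So assume $e_k>0$ for all $k$.

Along any convergent subsequence of $u^k$, the KL hypothesis and
\eqref{eq:slope} give $e_k^p=O(d_k)$. Since $u^k$ is bounded, this holds for the
whole sequence. For $p=0$ it contradicts $d_k\to0$, which proves (i). For $p>0$,
\eqref{eq:descent} provides $\kappa>0$ such that, for large $k$,
\begin{equation}\label{eq:rec}
e_{k-1}\ge e_k\big(1+\kappa e_k^{2p-1}\big),\qquad d_k\le\sqrt{e_{k-1}/D}.
\end{equation}

If $p\le\frac12$, then $e_k^{2p-1}\ge1$ for large $k$. So
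$e_k=O((1+\kappa)^{-k})$, and (ii) holds with $\tau=(1+\kappa)^{-1/2}$.

If $p>\frac12$, put $\nu=2p-1$ and $m_k=e_k^{-\nu}$, so that $m_k\to\infty$. By
\eqref{eq:rec},
\[
m_k-m_{k-1}\ge m_k\big(1-(1+\kappa/m_k)^{-\nu}\big)\longrightarrow\kappa\nu>0 .
\]
Thus $m_k$ grows at least linearly. Hence $e_k=O(k^{-1/\nu})$ and
$d_k=O(k^{-1/(4p-2)})$, which is (iii).

The step counts follow from (b) by requiring $\beta d_k\le\epsilon$.
\end{proof}

\end{document}
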